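# Speed Limits of Distributed Gradient Play with Symmetric and Nonsymmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tatarenko and Nedić proved that distributed gradient play converges geometrically in strongly monotone games with unconstrained action sets. Their rate deteriorates with the number of players $n$. We determine how much of this deterioration can be avoided in the most favorable case. Consider any game that satisfies their assumptions, has condition number $\kappa$, and has a game mapping that is differentiable at the equilibrium. For every symmetric weight matrix and every constant step size, halving the error from all initial points takes $\Omega(n/(\kappa\ln4\kappa))$ iterations. This barrier fails for nonsymmetric doubly stochastic weights. For infinitely many $n$, we construct a quadratic game with a fixed condition number, and weights tuned to it on a graph of polylogarithmic degree, for which $O(\ln^2n)$ iterations suffice. For bounded $\kappa$, no such game, weight matrix and step size can improve on the order $\ln^2n$.

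## I. Introduction

In many networked systems, selfish agents have to reach a Nash equilibrium while exchanging information only with their neighbors. Distributed gradient play is a basic method for this task. Each player averages her estimate of the joint action with those of her neighbors and corrects her own coordinate by a gradient step.

The work [1] proves geometric convergence of this method in strongly monotone games. For a fixed spectral gap, the guaranteed rate is $1-\Omega(\kappa^{-4}n^{-3})$. The paper [2] analyzes a close variant with a step size independent of $n$, and notes that its rate bound still tends to one as $n$ grows. An extrapolated method attains $1-\Omega(\kappa^{-2}n^{-2})$ [3]. A factor $n$ also appears in the analysis of the GRANE algorithm [4], whose authors leave open whether it reflects a loose bound or a slow algorithm. All these results are upper bounds. The lower bounds in [5], [6] concern worst-case games under full information.

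This paper gives lower bounds that hold for each individual game whose mapping is differentiable at the equilibrium. If the players' costs are decoupled and the weights are symmetric, a slowdown by a factor $n$ follows from known bounds on grounded Laplacians [7]. For coupled costs the iteration matrix is not normal, and that variational argument is unavailable. We prove that the slowdown persists for all symmetric weights when $\kappa$ is bounded.

However, Remark 2 of [1] allows nonsymmetric weights. We show that this freedom can reduce the convergence time on one and the same game from order $n$ to order $\ln^2n$, and that $\ln^2n$ is optimal. Nonsymmetric weights are known to accelerate consensus if double stochasticity is abandoned [8], while lifting a Markov chain gains at most about a square root in mixing time [9]. Our speed-up does not come from faster mixing, since the example outperforms even exact averaging over the complete graph. The example is an existence result: its weights depend on the game, and its constants are very large.

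The lower bounds are in the spirit of Bode's sensitivity integral, which has been applied to networks in [10]. They use standard potential theory [11]. The construction uses the substitution from Tougeron's implicit function theorem [12] and random Cayley expanders [13].

Section II describes the games, and Section III states the results. Section IV proves the lower bounds, and Section V constructs the example. Section VI compares the two classes of weights, and Section VII concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the unit vectors. The symbols $\circ$ and $\otimes$ denote the entrywise and Kronecker products. Estimation matrices carry the Frobenius norm, and operators carry the induced norm. The open unit disc is $\mathbb D$.

## II. Problem Formulation

Player $i\in[n]$ chooses $x_i\in\mathbb R$ and has the cost $J_i(x)$. The game mapping is $\mathbf F=(\nabla_1J_1,\dots,\nabla_nJ_n)^T$. The first three assumptions are those of [1].

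**Assumption 1.** The mapping $\mathbf F$ is strongly monotone on $\mathbb R^n$ with constant $\mu>0$.

**Assumption 2.** Each $\nabla_iJ_i$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 3.** The communication graph is undirected and connected, with self-loops allowed. The matrix $W$ is doubly stochastic, and $w_{ij}>0$ exactly on the edges.

The Nash equilibrium $x^*$ is the unique zero of $\mathbf F$. We put
$$\kappa=L/\mu\ge1,\qquad \ell=\ln(4\kappa).$$

**Assumption 4.** The mapping $\mathbf F$ is differentiable at $x^*$.

Let $A$ be its Jacobian there. Then $A+A^T\succeq2\mu I$, and every row of $A$ has norm at most $L$. In particular, $0<|\det A|\le L^n$.

**Remark 1.** By Rademacher's theorem, every game satisfying Assumptions 1 and 2 satisfies Assumption 4 after terms $c_ix_i$ are added to the costs, for almost every $c\in\mathbb R^n$.

## III. Limits of Nash Equilibria Learning in Distributed Settings

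The $i$th row $x_{(i)}$ of $\mathbf x\in\mathbb R^{n\times n}$ is player $i$'s estimate of the joint action. The algorithm of [1], with a constant step size $\alpha>0$, is
$$\mathbf x^{t+1}=W\mathbf x^t-\alpha\,\mathrm{Diag}\big(\nabla_1J_1(x^t_{(1)}),\dots,\nabla_nJ_n(x^t_{(n)})\big).\tag{1}$$
It has the fixed point $\mathbf x^*=\mathbf 1x^{*T}$.

**Definition 1.** The *halving time* $\tau$ is the least $t$ such that $\|\mathbf x^t-\mathbf x^*\|\le\frac12\|\mathbf x^0-\mathbf x^*\|$ for all $\mathbf x^0$. If there is no such $t$, then $\tau=\infty$.

Let $M$ be the derivative of the map (1) at $\mathbf x^*$, and let $\rho$ be its spectral radius. By the chain rule, a uniform estimate $\|\mathbf x^t-\mathbf x^*\|\le Cq^t\|\mathbf x^0-\mathbf x^*\|$ forces $q\ge\rho$. Likewise, if $\tau<\infty$, then
$$\|M^\tau\|\le\tfrac12,\qquad \rho<1,\qquad \tau\ge\frac1{2(1-\rho)}.\tag{2}$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $W$ be symmetric. For every $\alpha>0$,*
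$$\rho\ge1-\frac{42\kappa\ell}{n},\qquad \tau\ge\frac{n}{84\kappa\ell}.$$
*If, in addition, the graph is a path or a ring, then $\rho\ge1-(84\kappa\ell/n)^2$.*

**Theorem 2.** *Let Assumptions 1–4 hold and let $n\ge(10\kappa)^8$. For every $\alpha>0$,*
$$\tau\ge\frac{\ln^2n}{320\,\ell}.$$

For $n$ divisible by three, let $\Gamma_n(\nu)$ consist of $n/3$ disjoint copies of the three-player game
$$J_i(x)=\tfrac\nu2x_i^2+x_i(x_{i+1}-x_{i-1}),\qquad i\in\mathbb Z_3.$$
Here $\mu=\nu$ and $L=\sqrt{2+\nu^2}$, so $\kappa$ does not depend on $n$.

**Theorem 3.** *There are absolute constants $C,\nu_0>0$ with the following property. For each $\nu\in(0,\nu_0]$ and infinitely many $n$, there are a graph of degree at most $\ln^Cn$, a matrix $W$ satisfying Assumption 3, and a step size $\alpha$ such that, in the game $\Gamma_n(\nu)$,*
$$\|\mathbf x^t-\mathbf x^*\|\le n^C\Big(1-\frac{\nu^3}{3\ln n}\Big)^t\|\mathbf x^0-\mathbf x^*\|$$
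*for all $t$ and $\mathbf x^0$. In particular, $\tau=O(\ln^2n)$ for fixed $\nu$.*

## IV. Proof of the Lower Bounds

We first establish three lemmata. Define $\mathcal Bv=\mathrm{Diag}(v)$ and $(\mathcal C\mathbf x)_i=\sum_jA_{ij}\mathbf x_{ij}$. Then $M=W-\alpha\mathcal{BC}$, where $W$ acts by left multiplication. Let
$$R(z)=(zI-W)^{-1},\qquad \Phi(z)=I+\alpha A\circ R(z).$$

**Lemma 1.** *For any $n\times n$ matrix $W$, wherever the inverses exist,*
$$\det(z-M)=\det(zI-W)^n\det\Phi(z),\tag{3}$$
$$(z-M)^{-1}=R-\alpha R\mathcal B\Phi^{-1}\mathcal CR,\qquad (z-M)^{-1}\mathcal B=R\mathcal B\Phi^{-1}.\tag{4}$$

*Proof.* We have $\mathcal CR\mathcal B=A\circ R$. Apply Sylvester's determinant identity and the Woodbury formula. ∎

The next lemma shows that Harnack's inequality tolerates singularities on the negative axis.

**Lemma 2.** *Let $h(\omega)=h_0(\omega)-\sum_k\ln\left|\frac{1+a_k\omega}{\omega+a_k}\right|$, where the sum is finite, $a_k\in(0,1)$, and $h_0\ge0$ is harmonic in $\mathbb D$. Then $h(0)\le\frac{1+t}{1-t}h(t)$ for $t\in(0,1)$.*

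*Proof.* Put $y=\frac{1+t}{1-t}$ and $b_k=\frac{1-a_k}{1+a_k}$. Harnack's inequality gives $h_0(0)\le yh_0(t)$. The $k$th summand equals $2\,\mathrm{artanh}\,b_k$ at $0$ and $2\,\mathrm{artanh}(b_k/y)$ at $t$. By convexity, the first value is at least $y$ times the second. ∎

**Lemma 3.** *Let Assumptions 1–4 hold, let $\rho<1$, and put $\Lambda=\ln(2+\alpha L)$. Then $\Lambda\le2\ell$, and for $|w|=r<1$,*
$$|\det\Phi(1/w)|^{-1/n}\le2\exp\frac{2\Lambda r}{1-r}.$$

*Proof.* Let $Q=(I-wW)^{-1}$, so that $\Phi(1/w)=I+\alpha wA\circ Q$. We have $Q=I+wQW$, and the columns of $W$ sum to one. Hence $|Q_{ij}|\le r\max_k|Q_{ik}|$ for $j\ne i$, so this maximum is attained at $k=i$. The diagonal entry of the same identity gives $|Q_{ii}|\ge1/2$. Thus row $i$ of $\Phi$ has norm at most $e^\Lambda|Q_{ii}|$.

By Hadamard's inequality,
$$h(w)=\Lambda+\frac1n\sum_i\ln|Q_{ii}|-\frac1n\ln|\det\Phi(1/w)|\ge0.$$
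By (3), $h$ is harmonic in $\mathbb D$, and $h(0)=\Lambda$. Harnack's inequality $h(w)\le\Lambda\frac{1+r}{1-r}$ gives the second claim.

Harnack's inequality also gives $|\nabla h(0)|\le2\Lambda$. The derivative of $h$ at $0$ along the real axis is $(\mathrm{tr}\,W-\alpha\,\mathrm{tr}A)/n\le1-\alpha\mu$. Therefore $\alpha\mu\le1+2\Lambda$, and $e^\Lambda\le\kappa(3+2\Lambda)\le4\kappa e^{\Lambda/2}$. ∎

*Proof of Theorem 1.* We may assume $\rho<1$. Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n$ be the eigenvalues of $I-W$. Take $\delta\in(0,1-\rho)$ different from all $\gamma_k$, and put
$$r_j=R_{jj}(1+\delta),\qquad \bar r=\Big(\prod_jr_j\Big)^{1/n},\qquad D=\mathrm{Diag}(1+\alpha\mu r_j).$$
By (3),
$$f(s):=s^n\det\Phi(1+s)=\frac{\det(1+s-M)}{\prod_{k\ge2}(s+\gamma_k)^n}.$$
The numerator has no zeros in $|s|\le\delta$. Since $sR(1+s)\to\mathbf{11}^T/n$ as $s\to0$, we have $f(0)=\det(\alpha A/n)$.

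For $0<s\le\delta$, the Schur product theorem shows that the symmetric part of $\Phi(1+s)$ dominates $I+\alpha\mu I\circ R(1+s)\succeq D$. All singular values of $D^{-1/2}\Phi D^{-1/2}$ are then at least one, so
$$|\det\Phi(1+s)|\ge\det D.\tag{5}$$

Next let $s=\delta e^{i\vartheta}$ with $|\vartheta|<\pi$. Then $|s+\gamma_k|\ge(\delta+\gamma_k)\cos(\vartheta/2)$. The spectral decomposition and the Cauchy–Schwarz inequality give $|R_{ij}(1+s)|\le\sqrt{r_ir_j}/\cos(\vartheta/2)$. Each row of $D^{-1/2}\Phi D^{-1/2}$ therefore has norm at most $1+\kappa/\cos(\vartheta/2)$. Hence
$$|\det\Phi(1+s)|\le\Big(\frac{4\kappa}{|1+e^{i\vartheta}|}\Big)^n\det D.\tag{6}$$

Consider
$$h(\omega)=\ln\frac{4\kappa}{|1+\omega|}-\frac1n\ln\frac{|f(\delta\omega)|}{\delta^n\det D}.$$
It has the form required in Lemma 2, with $a_k=\gamma_k/\delta$ for $0<\gamma_k<\delta$. Indeed, $h_0\ge0$ by (6) and the minimum principle. We have $h(0)\ge\ln(4n\delta\bar r)$, and (5) gives $h(t)\le\ln(4\kappa/t)$. Choosing $t=1/(1+2\ell)$ and using $\ell\ge\ln4$, we obtain
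$$\ln(4n\delta\bar r)\le(1+1/\ell)\big(\ell+\ln(1+2\ell)\big)\le\ell+\ln(1+2\ell)+2.$$
Consequently,
$$\delta\,\bar r\le21\kappa\ell/n.\tag{7}$$
The Neumann series gives $r_j\ge1/(1+\delta)\ge1/2$. Letting $\delta\to1-\rho$ and using (2) proves the first two bounds.

On a path or a ring, take $k=\lceil\delta^{-1/2}\rceil$ and $v_i=\max\{0,1-\mathrm{dist}(i,j)/k\}$. Then
$$r_j\ge\frac{v_j^2}{v^T((1+\delta)I-W)v}\ge\frac1{\delta k+2/k}\ge\frac1{4\sqrt\delta}.$$
Substituting this into (7) proves the last bound. ∎

*Proof of Theorem 2.* We may assume $\tau<\infty$. For a linear map $Y$ defined on $\mathbb C^n$, let $\mathrm{vol}\,Y=\det(Y^*Y)^{1/2}$. Consider
$$Y(w)=\sum_{t<\tau}w^tM^t\mathcal B=(I-w^\tau M^\tau)(I-wM)^{-1}\mathcal B.$$
By (2), the singular values of $I-w^\tau M^\tau$ lie in $[\frac12,\frac32]$ for $|w|\le1$.

The identity $(I-M)(\mathbf 1x^T)=\alpha\mathcal BAx$ gives
$$(\mathrm{vol}\,Y(1))^{1/n}\ge\frac{\sqrt n}{2\alpha|\det A|^{1/n}}\ge\frac{\sqrt n}{2e^\Lambda}.$$
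For $|w|=r<1$, relation (4) and Lemma 3 give
$$(\mathrm{vol}\,Y(w))^{1/n}\le\frac3{1-r}\exp\frac{2\Lambda r}{1-r}.$$

By the Cauchy–Binet formula, $\mathrm{vol}\,Y(w)$ is the norm of the vector of $n\times n$ minors of $Y(w)$. This vector is a polynomial of degree at most $n\tau$. The maximum principle, applied to the reversed polynomial, yields
$$\mathrm{vol}\,Y(1)\le r^{-n\tau}\max_{|w|=r}\mathrm{vol}\,Y(w).$$
With $s=r/(1-r)$, the three estimates imply
$$\tfrac12\ln n\le\ln6+\Lambda+(2\Lambda+1)s+\tau/s\qquad\text{for all }s>0.$$
By Lemma 3, $\ln6+\Lambda\le\ln(96\kappa^2)\le\frac14\ln n$ and $2\Lambda+1\le5\ell$. Minimizing over $s$ gives $\frac14\ln n\le2\sqrt{5\ell\tau}$. ∎

## V. Construction of the Fast Example

The Jacobian of $\Gamma_n(\nu)$ is block diagonal with blocks
$$A_0=\nu I+K,\qquad K=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
Thus $\Phi$ depends only on the $3\times3$ diagonal blocks of $R$. The determinant of a block of $\Phi$ has a triple pole at $z=1$ with a coefficient of order $n^{-3}$. Ordinarily this produces three nearby zeros, which are slow modes. We design $W$ so that the determinant instead contains a zero-free factor that falls to order $n^{-3}$ at the pole.

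In this section, implied constants are absolute unless they carry the subscript $\nu$. We first take $\nu$ sufficiently small, and then $n$ sufficiently large in terms of $\nu$.

### A. Weights with a prescribed resolvent

For $\zeta\in\mathbb D$, let $u=\sqrt{1-\zeta}$ be the principal root. It ranges over one lobe of Bernoulli's lemniscate, which is convex. Let $\mathcal S$ be the real Banach algebra of analytic functions on $\mathbb D$ with real Taylor coefficients and
$$\|h\|=\sum_{j=0}^3\frac1{j!}\sup|\partial_u^jh|<\infty.$$
The derivatives of order at most two extend continuously to $u=0$. Let $\mathcal S_0$ consist of those $h\in\mathcal S$ with $\partial_uh=0$ at $u=0$. Arguments of functions and primes refer to $\zeta$.

**Lemma 4.**

*(a) The suprema defining $\|h\|$ may be taken over any annulus $r<|\zeta|<1$. In particular, if $h_1,h_2\in\mathcal S$, the quotient $h_1/h_2$ is analytic in $\mathbb D$, and $|h_2|\ge c>0$ on such an annulus, then $\|h_1/h_2\|\le C\|h_1\|$, where $C$ depends only on $c$ and a bound for $\|h_2\|$.*

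*(b) The $k$th Taylor coefficient of $h\in\mathcal S_0$ is $O(\|h\|(k+1)^{-5/2})$.*

The proof is in the Appendix. Fix $a=1/100$ and define
$$\phi=1-au^2+a^2u^3=\sum_{k\ge0}\phi_k\zeta^k,\qquad w=\frac\zeta\phi,\qquad \theta=\frac1{1-w\phi'},\qquad X_0=\frac{\theta-1}{12w}=\frac{\theta\phi'}{12}.$$
The numbers $\phi_k$ form a probability distribution, and $\phi_k\asymp(k+1)^{-5/2}$. The four functions belong to $\mathcal S$, and $w\in\mathcal S_0$.

Since $|w'-1|\le1/20$, the map $\zeta\mapsto w$ is bi-Lipschitz. By Rouché's theorem, each value $w\in\mathbb D$ corresponds to exactly one $\zeta\in\mathbb D$, and $|\zeta|\le|w|$. We use this correspondence throughout.

Put $b=\phi_1/24$. For $p=(p_0,p_1,p_2)\in\mathcal S^3$, let $g=(p_1+p_0,\ p_1-p_0,\ -2p_1)^T$ and
$$G(p)=b(e_2-e_1)e_3^T+b\,e_3(e_2-e_1)^T+p_2e_1e_2^T+g\mathbf 1^T.$$
Call $p$ *admissible* if $p_0,p_1\in\mathcal S_0$, $p_2$ is a polynomial in $w$ of degree at most $30$, and $\|p\|:=\max_i\|p_i\|\le c_0$. Here $c_0>0$ is a small absolute constant.

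**Lemma 5.** *For admissible $p$ and any integer $T\ge2$, there is a doubly stochastic matrix $V$ of order $12T^2$ such that, for $|w|<1$, every $3\times3$ diagonal block of $(I-wV)^{-1}$ equals*
$$I+w\big(X_0\mathbf{11}^T+G(p)\big)+O\Big(\frac{|w|^T}{1-|w|}\Big).$$

*Proof.* We first construct a walk on $\mathbb Z$ with twelve internal states. It is described by a Laurent series in $\xi$, $|\xi|=1$, whose coefficient of $\xi^k$ gives the weights of a jump by $k$. Write $[\,\cdot\,]_0$ for the constant term, and put $\lambda(\xi)=\phi(\xi)/\xi$.

For a power series $f$ with summable coefficients, the residue theorem gives Lagrange's formula
$$\sum_{t\ge0}w^t[f\lambda^t]_0=\frac1{2\pi i}\oint\frac{f(\xi)\,d\xi}{\xi-w\phi(\xi)}=f(\zeta)\theta(\zeta).\tag{8}$$
For $h\in\mathcal S_0$ define, with all functions evaluated at $\xi$,
$$\chi_h=h/\theta+h(1)\xi\lambda'=\big\{h-(hw-h(1))\phi'\big\}-h(1)\lambda.$$
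The function in braces lies in $\mathcal S_0$. By Lemma 4, the coefficient of $\xi^k$ in $\chi_h$ is $O(\|h\|\phi_{k+1})$ for $k\ge-1$. Moreover, $\chi_h(1)=0$. Since $[\xi\lambda'\lambda^t]_0=0$, formula (8) gives
$$\sum_{t\ge0}w^t[\chi_h\lambda^t]_0=h(\zeta).\tag{9}$$

Let $\chi=(\chi_{g_1},\chi_{g_2},\chi_{g_3})^T$, so that $\mathbf 1^T\chi=0$. Write $p_2=\sum_kp_{2,k}w^k$ and set
$$V_0=(\lambda\mathbf 1/3+4\chi)\mathbf 1^T,\qquad V_1=V_2^T=4b(e_2-e_1)e_3^T,$$
$$V_3=b\xi^{-1}I+\sum_k\frac{4p_{2,k}}{(k+1)b^k}\,\xi^ke_1e_2^T.$$
Let $P_0=\mathbf{11}^T/4,P_1,P_2,P_3$ be the orthogonal projections onto the columns of a $4\times4$ Hadamard matrix. Their entries are $\pm1/4$, and their diagonal entries are $1/4$. Define $V(\xi)=\sum_lP_l\otimes V_l(\xi)$.

Each entry of the coefficient of $\xi^k$ in $V(\xi)$ equals $(\frac1{12}+O(c_0))\phi_{k+1}$, apart from an additional term of modulus at most $b$ when $k\in\{-1,0\}$. All coefficients are therefore nonnegative for small $c_0$. Since $V_0(1)=\mathbf{11}^T/3$, the matrix $V(1)$ is doubly stochastic.

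Each diagonal block of $[V(\xi)^t]_0$ is $\frac14\sum_l[V_l^t]_0$. For $t\ge1$,
$$V_0^t=\lambda^{t-1}V_0,\qquad V_1^2=V_2^2=0,\qquad [V_3^t]_0=4p_{2,t-1}e_1e_2^T.$$
By (8) and (9), the generating function of these blocks is exactly $I+w(X_0\mathbf{11}^T+G(p))$.

Finally, shorten all jumps longer than $T$ to length $T$, and reduce positions modulo $T^2$. This gives a finite doubly stochastic matrix $V$. In fewer than $T$ steps, a path can neither wind around the cycle nor undo a jump of length at least $T$. The first $T$ coefficients of the generating function are thus unchanged. All later coefficients have entries in $[0,1]$. ∎

### B. The network

For large $m$, put
$$T=\lceil\ln^3m\rceil,\qquad n=12T^2m,\qquad \varepsilon=1/\ln n,\qquad \eta=\nu^3,\qquad \delta=\eta\varepsilon.$$
Let $U$ be a symmetric, circulant, doubly stochastic $m\times m$ matrix with a positive diagonal and $O(T^{14}\ln m)$ nonzero entries per row, whose eigenvalues satisfy $\lambda_1=1$ and $|\lambda_j|\le T^{-7}$ for $j\ge2$. Such a matrix exists (see the Appendix). With $V$ from Lemma 5, define
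$$\hat W=(1-\eta)I+\eta I_m\otimes V+\delta\,U\otimes\frac{\mathbf{11}^T}{12T^2},\qquad W=\frac{\hat W}{1+\delta},\qquad \alpha=\frac1{\nu(1+\delta)}.\tag{10}$$
The support of $W$ is that of the last term of $\hat W$. Hence Assumption 3 holds on a graph of degree $O(\ln^{49}n)$.

Let $\hat M,\hat R,\hat\Phi$ correspond to the matrix $\hat W$ and the step size $1/\nu$. Then $M=\hat M/(1+\delta)$. We study the region
$$\mathcal Z=\{z:|z|\ge1+\delta/2\}$$
in the variable $w=\eta/(z-1+\eta)$. On $\mathcal Z$ we have $|\zeta|\le|w|\le1-\varepsilon/3$. Let
$$v=\frac1{1+\varepsilon}-w,\qquad y=\frac1{nv}.$$
The function $v$ has a single zero $\zeta_*$, which is simple and corresponds to $z=1+\delta$. Since $w'(1)=0.99$, we have $u_*^2:=1-\zeta_*\sim\varepsilon/0.99$.

**Lemma 6.** *There is $X\in\mathcal S$, independent of $p$, with $\|X-X_0\|=O(1/T)$ and the following property. For admissible $p$ and $z\in\mathcal Z\setminus\{1+\delta\}$, each block of $\nu\eta\hat\Phi(z)$ equals $B+O(e^{-\varepsilon T/5})$, where*
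$$B=\nu(\eta+w)I+w^2A_0\circ\big((X+y)\mathbf{11}^T+G(p)\big).\tag{11}$$

*Proof.* Split $\mathbb R^{12T^2}$ into the constants and their orthogonal complement, and use that $U$ is circulant. The diagonal blocks of $\hat R$ are then seen to be those of $\frac w\eta(I-wV)^{-1}$ plus $\frac{w^2}\eta(y+Z)\mathbf{11}^T$, where
$$Z=-\frac1{n(1-w)}+\frac1n\sum_{j\ge2}\frac{\varepsilon\lambda_j}{(1-w)(1-w-\varepsilon\lambda_jw)}.$$
On $|\zeta|\le1-1/T$ we have $|1-w|\ge1/(2T)$, so $Z$ is analytic and $O(T^{-5})$ there. Let $Z_T$ be its Taylor polynomial of degree $T$ in $\zeta$. Cauchy's estimates give $\|Z_T\|=O(1/T)$ and $Z-Z_T=O(e^{-\varepsilon T/5})$ on $|\zeta|\le1-\varepsilon/3$. Take $X=X_0+Z_T$ and apply Lemma 5. ∎

### C. Assigning the determinant

Regard $y$ in (11) as an indeterminate, and write $\det B=\sum_{k=0}^3d_k(p)y^k$. Put $d_k^0=d_k(0)$ and $Y=X+y$. For $p=0$, the matrix $B$ is a scalar matrix plus a skew-symmetric one, so
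$$\sum_kd_k^0y^k=\sigma\big(\sigma^2+w^4(3Y^2+2b^2)\big),\qquad \sigma=\nu(\eta+w+w^2Y).\tag{12}$$
In particular, $\|d_k^0\|=O(\nu)$. From $\mathrm{adj}A_0=\nu^2I-\nu K+\mathbf{11}^T$ and $\mathbf 1^Tg=0$, we get
$$d_3(p)=(\nu^3+3\nu)w^6,\qquad d_2(p)=d_2^0+(1+\nu)w^6p_2.\tag{13}$$

**Lemma 7.** *There is $c_\nu>0$, independent of $n$, such that $|d_0^0|\ge c_\nu$ on $\mathcal Z$. Moreover, $d_0^0(\zeta_*)>0$.*

The proof is in the Appendix. Next we show that $d=(d_0,d_1,d_2)$ admits all small perturbations that vanish at finitely many prescribed points.

**Lemma 8.** *There is a real polynomial $\Pi$ in $w$ of degree $36$, with all zeros in $|\zeta|<1/4$, such that $\|\Pi\|=O(1)$ and $1/\Pi=O(1)$ on $|\zeta|\ge1/2$, and such that the following holds. For every $h\in\mathcal S^3$ with norm below an absolute constant, there is $p\in\mathcal S^3$ with*
$$d(p)=d(0)+\Pi h,\qquad \|p\|=O(\|h\|).$$
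*At this $p$, the Jacobian $\partial d/\partial p$ is invertible at $\zeta=1$.*

*Proof.* For $\nu=0$, the function $w^{-6}\det B$ equals
$$(Y+g_1+p_2)(Y+b+g_2)(Y-b+g_3)-(Y+g_2)(Y+b+g_3)(Y-b+g_1).$$
Its derivatives in $p_0,p_1,p_2$ at $p=0$ are $-2b^2$, $-6bY$ and $Y^2-b^2$. Hence the Jacobian $\mathcal J$ of $d$ at $p=0$ satisfies
$$\Delta:=\det\mathcal J=12b^3w^{18}+O(\nu)\quad\text{in }\mathcal S.$$
For small $\nu$, the function $\Delta$ is bounded away from zero on $|\zeta|\ge1/4$. By Rouché's theorem it has exactly $18$ zeros $\zeta_l$, counted with multiplicity. Put $\Pi=\prod_l(w-w(\zeta_l))^2$. It has the stated properties, and Lemma 4(a) gives $\|\Pi/\Delta^2\|=O(1)$.

Following [12], substitute $p=\Delta\,\mathrm{adj}(\mathcal J)\gamma$. Then
$$d(p)-d(0)=\Delta^2\big(\gamma+N(\gamma)\big),$$
where $N$ consists of quadratic and cubic terms with coefficients of norm $O(1)$. The contraction principle in $\mathcal S^3$ solves $\gamma+N(\gamma)=\Pi h/\Delta^2$ with $\|\gamma\|=O(\|h\|)$. At $\zeta=1$, the Jacobian determinant is $12b^3+O(\nu+\|p\|)\ne0$. ∎

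**Lemma 9.** *There are an admissible $p$ and an absolute constant $C_1$ such that $|\det(vB)|\ge n^{-C_1}$ on $\mathcal Z$.*

*Proof.* **Step 1: the target.** Let $\psi=u^{-2}+u^{-1}$. Let $q_1$ and $q_2$ be the polynomials in $\zeta$ of degree below $36$ that interpolate $\psi$ and $3\ln v$ at the zeros of $\Pi$, with multiplicities. Their coefficients are real, and they are $O(1)$ by Hermite's integral formula on $|\zeta|=1/2$. For $s\in[2,4]$, put
$$E=\exp\big(s(q_1-\psi)\big),\qquad H=\exp q_2.$$
Then $E-1$ and $H-v^3$ are divisible by $\Pi$. Since $\mathrm{Re}\,\psi\ge1/(\sqrt2|u|)$, the function $E$ and its first three $u$-derivatives are $O(|u|^r)$ for each fixed $r$. This is the classical smoothing of a singular inner function by a flat outer factor.

With real numbers $\beta,\beta_0,\beta_1,\beta_2$ to be chosen, define
$$f_3=d_3^0,\qquad f_2=d_2^0+\Pi\beta,\qquad f_1=d_1^0+\Pi(\beta_0+\beta_1u+\beta_2u^2),$$
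$$f_0=d_0^0HEv^{-3}-(1-E)(f_1y+f_2y^2+f_3y^3),$$
where again $y=1/(nv)$. By construction,
$$v^3\sum_kf_ky^k=E\Big(d_0^0H+\frac{f_1v^2}n+\frac{f_2v}{n^2}+\frac{f_3}{n^3}\Big).\tag{14}$$

**Step 2: the constants.** Let $\Psi=n^3d_0^0HE/(1-E)$. The function $f_0$ has no pole if, at $\zeta_*$,
$$\Psi=f_3,\qquad nf_2=\partial_v(\Psi-f_3),\qquad n^2f_1=\tfrac12\partial_v^2(\Psi-f_3)-n\,\partial_vf_2.\tag{15}$$
To obtain admissibility, we also require that, at $u=0$,
$$f_1+2f_2y+3f_3y^2=0,\qquad \partial_uf_1=2f_2\,\partial_uX.\tag{16}$$

By Lemma 7, $\Psi(\zeta_*)$ is positive and equals $n^{3-0.99s+o(1)}$. The intermediate value theorem gives $s\in[2,4]$ satisfying the first equation in (15). On $|\zeta-\zeta_*|\le\varepsilon^2$, the function $\psi$ varies by $O(1)$, so $\Psi=O_\nu(1)$ there. Its first two derivatives at $\zeta_*$ are therefore $O_\nu(\varepsilon^{-4})$.

The second equation in (15) now prescribes a value $f_2(\zeta_*)=O(n^{-1/2})$. This determines $\beta=O(\nu)$. It follows that $\|f_2\|=O(\nu)$ and $f_2(1)=O(\nu u_*)$.

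Next, (16) determines $\beta_0,\beta_1=O(\nu)$, independently of $\beta_2$. The function $f_1-\Pi\beta_2u^2$ has norm $O(\nu)$. At $u=0$, its value is $O(n^{-1/2})$ and its $u$-derivative is $O(\nu u_*)$. By Taylor's formula, its value at $\zeta_*$ is $O(\nu u_*^2)$. The last equation in (15) prescribes a value $f_1(\zeta_*)=O(n^{-1/2})$, and so it determines $\beta_2=O(\nu)$.

**Step 3: solving for $p$.** On the annulus $(1+\zeta_*)/2<|\zeta|<1$ we have $|v|\ge c\max\{\varepsilon,|u|^2\}$ with an absolute $c>0$. There, $Ev^{-3}$ and its first three $u$-derivatives are $O(1)$, while $y$ and its first three $u$-derivatives are $O(n^{-1/2})$. Lemma 4(a) gives $\|f_0\|=O(\nu)$.

Moreover, $f_0-d_0^0$ is divisible by $\Pi$. Thus $\|(f_k-d_k^0)/\Pi\|=O(\nu)$ for $k=0,1,2$. Lemma 8 provides $p$ with $d_k(p)=f_k$ for all $k$ and $\|p\|=O(\nu)\le c_0$.

**Step 4: admissibility.** By (13), $p_2=\beta\Pi/((1+\nu)w^6)$. Since $p_2$ is analytic, it is a polynomial in $w$ of degree at most $30$.

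Each $d_k$ is a polynomial in $p,w,X$, and $\partial d_k/\partial X=(k+1)d_{k+1}$. Differentiate $d_k(p)=f_k$ at $u=0$, where $\partial_uw=\partial_uy=\partial_u\Pi=0$. We obtain
$$\frac{\partial d_k}{\partial p}\,\partial_up=\partial_uf_k-(k+1)f_{k+1}\partial_uX,\qquad k=0,1,2.$$
The right side vanishes for $k=2$ by the definition of $f_2$, and for $k=1$ by (16). It also vanishes for $k=0$, because $E$ is flat at $u=0$ and
$$\partial_uf_0=-(2f_2y+3f_3y^2)\,\partial_uX=f_1\partial_uX.$$
The Jacobian is invertible, so $\partial_up=0$ at $u=0$. Hence $p$ is admissible.

Finally, $|\psi|=O(\ln n)$ on $\mathcal Z$, so $|E|\ge n^{-O(1)}$ there. Relation (14) and Lemma 7 give the claim. ∎

*Proof of Theorem 3.* Use (10) with $p$ from Lemma 9. The matrix $vB$ has bounded entries, and the error in Lemma 6 is smaller than every power of $1/n$. On $\mathcal Z$, each block of $\nu\eta v\hat\Phi$ therefore has a determinant of modulus at least $n^{-C_1}/2$. By Cramer's rule, $\|\hat\Phi^{-1}\|\le n^{O(1)}$.

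The matrix $\hat W$ has the eigenvalue $1+\delta$ on $\mathbf 1$, and its norm on the invariant subspace $\mathbf 1^\perp$ is at most $1+\delta T^{-7}$. Thus $\det(zI-\hat W)/v$ has no zeros in $\mathcal Z$. By (3), neither does
$$\det(z-\hat M)=\big(\det(zI-\hat W)/v\big)^n\det(v\hat\Phi).$$
On the circle $|z|=1+\delta/2$ we have $\|\hat R\|\le3/\delta$, so (4) gives $\|(z-\hat M)^{-1}\|\le n^{O(1)}$. Cauchy's formula on this circle yields
$$\|M^t\|\le n^C\Big(\frac{1+\delta/2}{1+\delta}\Big)^t\le n^C(1-\delta/3)^t.$$
Since the game is quadratic, $\mathbf x^t-\mathbf x^*=M^t(\mathbf x^0-\mathbf x^*)$. ∎

## VI. Comparison of Symmetric and Nonsymmetric Weights

The order $n$ in Theorem 1 is attained on $\Gamma_n(\nu)$. Take $W=\mathbf{11}^T/n$ and $\alpha=\mu/(4\|A\|^2)$, where $\|A\|^2=3+\nu^2$. Write $\mathbf x=\mathbf 1\bar x^T+\mathbf x_\perp$, with $\bar x$ the average of the rows. Then $\|\mathcal C\mathbf x-A\bar x\|\le\|A\|\|\mathbf x_\perp\|$, and Young's inequality gives
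$$\|M\mathbf x\|^2=n\|\bar x\|^2-2\alpha\langle\bar x,\mathcal C\mathbf x\rangle+\alpha^2\|\mathcal C\mathbf x\|^2\le\Big(n-\frac{\alpha\mu}2\Big)\|\bar x\|^2+\frac38\|\mathbf x_\perp\|^2.$$
Hence $\|M\|^2\le1-\alpha\mu/(2n)$ and $\tau=O(n)$.

For fixed small $\nu$ and the values of $n$ in Theorem 3, we can now optimize over graphs, weights and step sizes.

| Doubly stochastic weights | Optimal halving time on $\Gamma_n(\nu)$ |
|---|---|
| Symmetric | $\Theta(n)$ |
| Arbitrary | $\Theta(\ln^2n)$ |

By Theorems 1 and 2, no games with bounded $\kappa$ that satisfy our assumptions give a smaller order in either row.

**Remark 2.** A doubly stochastic matrix supported on a tree is symmetric, because the weights crossing each cut must balance. Theorem 1 therefore covers every choice of weights on the trees used in the simulation of [1].

**Remark 3.** A polynomial prefactor in Theorem 3 is unavoidable. The row average moves by at most $\frac{\alpha L}n\|\mathbf x^t-\mathbf x^*\|$ per iteration, and $\alpha L\le16\kappa^2$ by Lemma 3. If the initial rows are equal, the error must therefore reach at least $\sqrt n/(32\kappa^2\tau)$ times its initial value before time $\tau$.

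## VII. Conclusion

For games with a bounded condition number whose mapping is differentiable at the equilibrium, constant-step distributed gradient play with symmetric weights needs a time at least linear in the number of players. No refinement of the analysis in [1] can remove this factor. Nonsymmetric doubly stochastic weights can lower the time to order $\ln^2n$ on a suitable game, and no further. It remains open which games admit this speed-up, and whether it is possible on graphs of bounded degree.

## References

[1] T. Tatarenko and A. Nedić. Geometric convergence of distributed gradient play in games with unconstrained action sets. arXiv:1907.07144, 2019.

[2] M. Bianchi and S. Grammatico. Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate. arXiv:2003.10871, 2020.

[3] T. Tatarenko and A. Nedić. Accelerating distributed Nash equilibrium seeking. arXiv:2310.15384, 2023. Extended in arXiv:2507.11703, 2025.

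[4] T. Tatarenko, W. Shi, and A. Nedić. Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking. arXiv:1809.07383, 2018.

[5] A. Ibrahim, W. Azizian, G. Gidel, and I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. arXiv:1906.07300, 2019.

[6] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602, 2020.

[7] M. Pirani and S. Sundaram. On the smallest eigenvalue of grounded Laplacian matrices. *IEEE Transactions on Automatic Control*, 2016.

[8] H. Hao and P. Barooah. Improving convergence rate of distributed consensus through asymmetric weights. arXiv:1203.2717, 2012.

[9] F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[10] R. Pates and K. Yamamoto. Sensitivity function trade-offs for networks with a string topology. arXiv:1809.07230, 2018.

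[11] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[12] J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.

[13] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.

## Appendix

*Proof of Lemma 4.* Part (a) follows from the maximum principle for the analytic functions $\partial_u^jh$ and from the quotient rule.

For (b), subtract from $h$ its quadratic Taylor polynomial at $u=0$. This polynomial has no linear term, so it is affine in $\zeta$. The $j$th $u$-derivative of the remainder is $O(\|h\||u|^{3-j})$ for $j\le3$. Since $\partial_\zeta=-(2u)^{-1}\partial_u$, we obtain $h'''=O(\|h\||1-\zeta|^{-3/2})$. For $k\ge3$, Cauchy's formula on $|\zeta|=1-1/k$ shows that the $k$th coefficient satisfies $k^3|h_k|=O(\|h\|k^{1/2})$. The first three coefficients are at most $\|h\|$ in modulus. ∎

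*Proof of Lemma 7.* Positivity at $\zeta_*$ follows from (12). The values of $w$ corresponding to $1\le|z|\le\infty$ form a compact subset of $\mathbb D\cup\{1\}$ that does not depend on $n$. Since $X\to X_0$ uniformly, it suffices to show that (12) with $Y=X_0$ has no zero on this set.

At $w=0$ its value is $(\nu\eta)^3$, so let $w\ne0$. From $\phi'=a-\frac32a^2u$ and $|1-u|\le|\zeta|\le|w|$, we get
$$|X_0|\le10^{-3},\qquad |X_0/X_0(0)-1|\le0.03|w|.$$
Hence $3X_0^2+2b^2=k_0^2(1+\varrho)^2$, where $k_0\in(0,\frac12)$ is a constant and $|\varrho|\le|w|/4$. Also, $\sigma=\nu w(z+\eta+wX_0)$, so $|\sigma|\ge\nu|w|/2$.

A zero would therefore satisfy $\sigma=\pm iw^2k_0(1+\varrho)$. This implies $|w|\ge\nu/2$ and
$$\frac1w+\frac{\eta/w^2+X_0-\varrho/w}{1+\varrho}=\pm\frac{ik_0}\nu.$$
Since $\eta=\nu^3$, the second term on the left has modulus below $1/2$ for small $\nu$. On the other hand, $|z|=|1+\eta(1/w-1)|\ge1$ gives
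$$\mathrm{Re}\frac1w\ge1-\frac\eta2\Big|\frac1w-1\Big|^2\ge1-8\nu.$$
The left side thus has a positive real part, which is a contradiction. ∎

*Existence of $U$.* As in [13], average $r$ independent uniform shifts of $\mathbb Z_m$ and their inverses. Each nontrivial eigenvalue is the mean of $r$ independent centered variables in $[-1,1]$. By Hoeffding's inequality and a union bound, for some $r=O(T^{14}\ln m)$ all of them have modulus at most $T^{-7}/2$ with positive probability. Take the convex combination of such a matrix with the identity, giving the identity the weight $T^{-7}/2$. ∎
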